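# Folding Depth Determines the Convergence of Inference Metaprograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference metaprogram applies black-box Markov chain Monte Carlo algorithms to subproblems of a probabilistic program. Handa, Mansinghka, and Rinard proved a convergence theorem for metaprograms built from nested random mixtures. We add sequencing and probabilistic loops and determine exactly which metaprograms keep the guarantee. To each metaprogram we assign a *folding depth* $D\in\{1,2,\dots,\infty\}$, computable from its text in polynomial time. The metaprogram converges for all convergent black boxes and all connecting subproblems if and only if $D$ is finite. This holds on general probability spaces, in total variation, from every initial distribution with a density. The depth also gives the sharp worst-case rate. For a metaprogram with at least two black boxes, each mixing in $N$ calls, the worst-case slowdown relative to exact Gibbs sampling has order $N^{2D}$. Every depth occurs.

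## 1 Introduction

Probabilistic programming systems such as Venture [11] let a programmer assemble an inference algorithm from parts. The programmer chooses subproblems of the current execution trace, assigns a Markov chain Monte Carlo (MCMC) algorithm to each, and schedules these algorithms in an *inference metaprogram*. The parts are meant to be interchangeable. The correctness of the whole should therefore follow from a contract on each part, without reference to its implementation.

### 1.1 Composition and Convergence

Handa, Mansinghka, and Rinard [7] studied the natural contract: each black box is irreducible and aperiodic on its subproblem, and preserves the conditional distribution there. Their main theorem [7, §5.2] concerns countable trace spaces. It gives convergence to the posterior when the subproblem selection strategies are reversible and connect the trace space at every level of nesting.

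The only control construct in their language is random choice. Sequencing is common in practice, but a composition of irreducible kernels need not be irreducible [14]. Recent results for sequential scans use stronger assumptions on the parts, such as detailed balance together with a uniform one-step contraction [9]. We ask which metaprograms are correct under the original contract alone, and how slowly they can converge.

### 1.2 Our Result

We answer both questions with one invariant, the folding depth $D$ of the control flow graph.

- **Exact criterion:** A metaprogram converges for every connecting family of reversible strategies and every choice of convergent black boxes if and only if $D<\infty$ (Theorem 2). If $D=\infty$, it fails on a program of finitely many independent fair coins. The depth is computable in polynomial time.

- **Weaker hypotheses:** The trace space may be uncountable. Connectivity is required only of the metaprogram as a whole, and this condition is also necessary. All metaprograms of [7] have depth one, so their convergence theorem is a special case (Corollary 1).

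- **Sharp rate:** Suppose each black box mixes on its subproblem in $N$ calls, and the exact Gibbs sampler has spectral gap of order $\gamma$. Then the relaxation time is $O(N^{2D}/\gamma)$. The exponent $2D$ is optimal for *every* metaprogram of finite depth with at least two black boxes (Theorem 3).

Small changes to a metaprogram can change the answer. In the following table, $a$ and $b$ call black boxes on two different subproblems, and braces denote a random choice.

| Metaprogram | Depth | Worst-case slowdown |
|---|---|---|
| $\{a,\ b\}$ | 1 | $N^2$ |
| $\{a,\ (a;a)\};\,b$ | 1 | $N^2$ |
| $a;\,\{a,\ b\}$ | 2 | $N^4$ |
| $a;\,b$ | $\infty$ | may not converge |
| $\{(a;b),\ (b;a)\}$ | $\infty$ | may not converge |

We keep the assumption of [7] that selection strategies are reversible. That assumption concerns the choice of subproblems. We never assume that a kernel satisfies detailed balance.

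## 2 Language and Execution Model

Metaprograms are given by the grammar

$$
ip ::= a \mid \mathsf{skip}\mid \mathsf{infer}(\mathsf{SS},ip)\mid \{p_1\,ip_1,\dots,p_k\,ip_k\}\mid ip_1;ip_2\mid \mathsf{loop}_p(ip).
$$

Here $a$ names a black box and $\mathsf{SS}$ names a selection strategy. The weights $p_i$ are positive and sum to one, and $0<p<1$. The statement $\mathsf{infer}(\mathsf{SS},ip)$ runs $ip$ on the selected subproblem. A loop stops with probability $1-p$, and otherwise runs its body and starts over.

**Scopes:** The *scope* of an occurrence of a name is the list of strategies enclosing it, outermost first. A name may occur many times, but always in the same scope. An algorithm or strategy used in two scopes receives two names, which costs no generality in the positive results.

We call black-box names *letters*, and assume that the set $\mathcal A$ of letters in the metaprogram is nonempty. A letter $a$ *covers* $b$ if the scope of $a$ is a prefix of the scope of $b$. The subproblem of $b$ then lies inside that of $a$. Covering is reflexive and transitive.

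**Instances:** The next definition gives meaning to the names. The $\sigma$-algebra $\mathcal G_a$ records what lies outside the subproblem of $a$. We write $\|\mu-\mu'\|_{TV}=\sup_B|\mu(B)-\mu'(B)|$.

**Definition 1 (Instance).** An instance consists of a probability space $(T,\Sigma,\pi)$ with $\Sigma$ countably generated and, for each letter $a$, a Markov kernel $K_a$ and a $\sigma$-algebra $\mathcal G_a\subseteq\Sigma$ with a regular conditional distribution $\Pi_a(t,\cdot)=\pi(\cdot\mid\mathcal G_a)(t)$. We require:

1. $\mathcal G_a\subseteq\mathcal G_b$ if $a$ covers $b$, and $\mathcal G_a$ is trivial if $a$ has empty scope.
2. $\pi K_a=\pi$, and $\|K_a^n(t,\cdot)-\Pi_a(t,\cdot)\|_{TV}\to0$ for $\pi$-almost every $t$.

**Definition 2 (Connectivity).** Let $\mathcal J$ consist of the sets in $\Sigma$ that, for each $a$, agree with a member of $\mathcal G_a$ up to a null set. The instance is *connected* if every set in $\mathcal J$ has probability zero or one.

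**Traces:** The setting of [7] gives instances as follows. Let $T$ be the countable set of traces of positive posterior probability. By [7, §5.1], a reversible strategy partitions $T$ into classes. Extraction identifies each class, under its conditional distribution, with the trace space of a subprogram. An inner strategy partitions these classes further.

Thus each scope defines a partition of $T$, and we let $\mathcal G_a$ be generated by the partition for the scope of $a$. The black box gives an irreducible, aperiodic, stationary kernel on each class, so condition 2 holds. Connectivity says that any two traces are joined by finitely many steps, each within a class of some letter. This is the notion described in [7, §1.2], applied once to all the letters together.

**Control Flow Graphs:** Each metaprogram has a finite directed graph with an entry $\iota$ that has no incoming edge and an exit $\omega$ that has no outgoing edge. An edge $e$ has a tail $e^-$, a head $e^+$, and a probability $p_e>0$. It is either *silent* or labelled by a letter.

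- A letter is one labelled edge, and $\mathsf{skip}$ is one silent edge.
- The graph of $\mathsf{infer}(\mathsf{SS},ip)$ is that of $ip$.
- A mixture joins its branches to a new entry and a new exit by silent edges.
- Sequencing identifies the first exit with the second entry.
- A loop has a test vertex. Silent edges lead to it from a new entry and from the end of the body, and from it to the start of the body and to a new exit.

The kernel $K$ of the metaprogram follows a random path from $\iota$ to $\omega$ and applies $K_a$ on each edge labelled $a$. Erasing $\mathsf{infer}$ is legitimate because inner calls never leave the class selected by an enclosing strategy.

Let $\nu_q$ be the expected number of visits to a vertex $q$, and let $\nu_e=\nu_{e^-}p_e$. Every vertex lies on a path from $\iota$ to $\omega$, so these numbers are positive and finite.

## 3 Folding Depth

A labelled directed graph is *folded* if each vertex has at most one outgoing and at most one incoming edge of each label. To fold a graph [13], repeat the following step as long as possible: if two edges with the same label share a tail or share a head, identify the edges and their other endpoints. The result does not depend on the order of the steps.

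An *$a$-cycle* is a directed cycle, possibly a loop, whose edges all have label $a$. Our vertices also carry sets of letters, called *marks*. When vertices are identified, their marks are united.

**Definition 3 (Folding depth).** Obtain $\Gamma_0$ from the control flow graph by identifying $\iota$ with $\omega$, contracting the silent edges, and folding. It has no marks. Obtain $\Gamma_{r+1}$ from $\Gamma_r$ in two steps:

1. For each letter $a$, each vertex $v$ on an $a$-cycle of $\Gamma_r$, and each $b$ covered by $a$, mark $v$ with $b$ and give $v$ a $b$-loop.
2. Fold.

The *depth* $D$ is the least $r$ such that some vertex of $\Gamma_r$ is marked with every letter. If there is no such $r$, then $D=\infty$.

Each vertex of $\Gamma_r$ is a set of control flow vertices. The quotient maps $\Gamma_r\to\Gamma_{r+1}$ preserve labelled edges and marks. A vertex marked $a$ is marked with every letter that $a$ covers. Since $\Gamma_r$ is connected and folded, a vertex with all marks is its only vertex.

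Suppose a round identifies no vertices. Its only new cycles are then loops whose marks are already present, so the next round changes nothing. The sequence therefore stabilizes after at most as many rounds as $\Gamma_0$ has vertices. Hence $D$ is computable in polynomial time.

**Example 1 (Mixtures).** Without sequencing and loops, $\Gamma_0$ is one vertex with a loop for each letter. So $D=1$.

**Example 2 (Sweeps).** Suppose every execution calls each of $m\ge2$ letters exactly once, in a fixed or random order. Consider the graph of subsets of $\mathcal A$, with an $a$-edge from $B$ to $B\cup\{a\}$ for $a\notin B$, and with $\emptyset$ identified with $\mathcal A$. It is folded and has no $a$-cycles. The graph $\Gamma_0$ maps to it, so $\Gamma_0$ has none either. So $D=\infty$.

**Example 3 (Higher depth).** For $a;\{a,b\}$ with unrelated scopes, $\Gamma_0$ has an $a$-cycle of length two, and a $b$-edge joins its vertices. The first round collapses the cycle and creates a $b$-loop. The second round adds the mark $b$. So $D=2$.

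For arbitrary depth, consider

$$\{a_1,\ (b_1;a_2),\ \dots,\ (b_{m-1};a_m)\},$$

where $a_i$ and $b_i$ are two black boxes applied to the $i$th subproblem. Round $i<m$ adds the marks $a_i,b_i$ and creates an $a_{i+1}$-loop. So $D=m$.

## 4 Convergence of Composed Kernels

The folding rules have an analytic meaning. When the $L^2$ norm of the density has almost stopped decreasing, each call acts almost invertibly on it. Equal inputs then give equal outputs, and equal outputs come from nearly equal inputs. This is folding. If repeated calls to one black box nearly reproduce a density, that density is nearly constant on the subproblem. This is marking.

Throughout, $C$ and $c$ denote positive constants that depend only on the metaprogram, including its weights.

### 4.1 Preliminaries

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to real $L^2(\pi)$. Let $M_ah$ be the density of $(h\pi)K_a$ with respect to $\pi$, and define $M$ from $K$ in the same way. These operators are contractions on $L^1$, $L^2$, and $L^\infty$. Put $P_a=\mathbb E_\pi[\,\cdot\mid\mathcal G_a]$. For an edge $e$, put $M_e=M_a$ if its label is $a$, and $M_e=I$ if it is silent.

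**Lemma 1.** *There are numbers $\beta_N\to0$ such that $\|M_a^Ng-P_ag\|\le\beta_N\|g\|_\infty$ for all letters $a$ and bounded $g$. Moreover, $M_aP_a=P_aM_a=P_a$.*

For a control flow vertex $q$, define the average density at $q$ by

$$
h^q=\frac1{\nu_q}\sum_{e_1\cdots e_k:\ \iota\to q}p_{e_1}\cdots p_{e_k}\,M_{e_k}\cdots M_{e_1}h,
$$

where the sum is over paths. This is a convex combination. We have $h^\iota=h$ and $h^\omega=Mh$.

**Lemma 2.** *For $h\in L^2$ and any family $(g_q)$ in $L^2$,*

$$
\sum_e\nu_e\Big(\langle M_eh^{e^-},g_{e^+}\rangle-\langle h^{e^-},g_{e^-}\rangle\Big)=\langle Mh,g_\omega\rangle-\langle h,g_\iota\rangle. \tag{1}
$$

*For each edge $e$,*

$$
\max\Big\{\|M_eh^{e^-}-h^{e^+}\|^2,\ \|M_e^*h^{e^+}-h^{e^-}\|^2\Big\}\le\frac{\|h\|^2-\|Mh\|^2}{\nu_e}. \tag{2}
$$

Both lemmas are proved in Appendix A.1.

**Definition 4.** An instance is *$N$-mixing* if $\|M_a^N-P_a\|_{L^2\to L^2}\le\frac12$ for every $a$.

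We use this condition only for rates.

### 4.2 Defects of Folded Graphs

For a finitely supported sequence $G=(G_n)_{n\in\mathbb Z}$ in $L^2$, put $|G|=(\sum_n\|G_n\|^2)^{1/2}$ and $(\theta G)_n=G_{n+1}$. Operators on $L^2$ act on sequences term by term. Define

$$
d(G,G')=\inf_{j\in\mathbb Z}|\theta^jG-G'|,\qquad \rho_a(G)=|(I-P_a)G|.
$$

Then $d$ is a pseudometric, and $M_a$, $M_a^*$, and $\rho_a$ are $1$-Lipschitz for it. Ignoring time shifts allows us to identify the exit of one execution with the entry of the next.

Fix $h\in L^2$ and a horizon $L\ge1$. For each control flow vertex $q$, let $H^q_n=(M^nh)^q$ for $0\le n<L$, and $H^q_n=0$ otherwise.

**Definition 5 (Defect).** Consider any graph arising in Definition 3 after the silent edges have been contracted. Its *defect* is the least $\delta$ such that:

1. $d(H^q,H^{q'})\le\delta$ if $q$ and $q'$ lie in the same vertex;
2. $d(M_aH^q,H^{q'})\le\delta$ and $d(M_a^*H^{q'},H^q)\le\delta$ if an $a$-edge leads from the vertex of $q$ to the vertex of $q'$;
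3. $\rho_a(H^q)\le\delta$ if the vertex of $q$ is marked $a$.

Write $\delta_r$ for the defect of $\Gamma_r$.

**Lemma 3.** *We have $\delta_0\le C\|h\|$. If $h$ is bounded, then for every $N\ge1$,*

$$
\delta_{r+1}\le C\big(N\delta_r+\beta_N\sqrt L\,\|h\|_\infty\big). \tag{3}
$$

*If the instance is $N$-mixing, then for every $h\in L^2$,*

$$
\delta_{r+1}\le CN\delta_r. \tag{4}
$$

The proof is in Appendix A.2.

**Theorem 1.** *If $D<\infty$, then in every instance $M^nh\to\mathbb E_\pi[h\mid\mathcal J]$ in $L^1$, for every $h\in L^1$.*

The proof is in Appendix A.3.

### 4.3 Instances Built from Folded Graphs

The same graphs supply the matching negative results. In both constructions, every strategy selects a fixed set of variables and is therefore reversible.

**Lemma 4.** *If $D=\infty$, there is a connected instance of finitely many independent fair coins in which one coin has the same value before and after every execution of the metaprogram.*

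**Lemma 5.** *Let $D<\infty$ and $|\mathcal A|\ge2$. For every sufficiently large $N$, there is an instance of finitely many independent standard normal variables such that:*

1. *$K_a^N=\Pi_a$ for every letter $a$;*
2. *$\sum_a\|(I-P_a)g\|^2\ge\|g\|^2$ for every mean-zero $g$;*
3. *some nonzero mean-zero $\xi$ satisfies $\langle M^L\xi,\xi\rangle\ge(1-C\sqrt L\,N^{-D})\|\xi\|^2$ for all $L\ge1$.*

The constructions are in Appendices A.4 and A.5.

## 5 Inference Metaprograms

### 5.1 Asymptotic Convergence

**Theorem 2.** *For every metaprogram, the following are equivalent.*

1. *Its folding depth is finite.*
2. *In every connected instance, $\|\mu K^n-\pi\|_{TV}\to0$ for every probability measure $\mu\ll\pi$.*
3. *The kernel $K$ is irreducible in every connected instance of finitely many independent fair coins whose strategies select fixed sets of coins.*

*In an instance that is not connected, the convergence in (2) fails for some $\mu\ll\pi$.*

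*Proof.* Theorem 1, applied to $h=d\mu/d\pi$, gives (1)$\Rightarrow$(2). Point masses have densities in a coin instance, so (2)$\Rightarrow$(3). Lemma 4 gives (3)$\Rightarrow$(1). Finally, let $B\in\mathcal J$ with $0<\pi(B)<1$. By Lemma 1 every $M_a$ fixes $\mathbf 1_B$, so $\pi(\cdot\mid B)$ is stationary for $K$. ∎

**Corollary 1.** *Consider a probabilistic program, reversible strategies, and black boxes as in [7]. A metaprogram of finite depth is irreducible and aperiodic on the traces of positive probability if and only if the instance is connected. In that case it converges to the posterior from each of these traces.*

*Proof.* In a connected instance, Theorem 2 gives $K^n(t,t')\to\pi(t')>0$ for all $t,t'$. Otherwise a nontrivial set in $\mathcal J$ is closed under $K$. ∎

By Example 1, this covers the language of [7]. Connectivity at every level implies Definition 2, by induction on nesting. The converse is false. For example, one branch may select the variables $x,y$ and update only $x$, while another branch updates $y$.

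### 5.2 Convergence Rates

Let $\tau$ be the least $n$ such that $\|M^ng\|\le\frac12\|g\|$ for every mean-zero $g$. Then $\|\mu K^n-\pi\|_{TV}\le2^{-\lfloor n/\tau\rfloor}\|d\mu/d\pi-1\|$. For $0<\gamma\le1$, consider the condition

$$
\sum_a\|(I-P_a)g\|^2\ge\gamma\|g\|^2\quad\text{for every mean-zero }g. \tag{5}
$$

It says that the exact random-scan Gibbs sampler on the same subproblems has spectral gap at least $\gamma/|\mathcal A|$.

**Theorem 3.** *Let $D<\infty$. Every $N$-mixing instance satisfying (5) has*

$$\tau\le C\,N^{2D}/\gamma .$$

*If $|\mathcal A|\ge2$, then for all sufficiently large $N$ some $N$-mixing instance satisfies (5) with $\gamma=1$ and has $\tau\ge cN^{2D}$.*

*Proof.* Let $h$ have mean zero. Lemma 3 gives $\delta_D\le CN^D\|h\|$. The only vertex of $\Gamma_D$ has all marks, and $\|M^nh\|$ is nonincreasing. Hence

$$
\gamma L\|M^Lh\|^2\le\gamma\sum_{n<L}\|M^nh\|^2\le\sum_a\rho_a(H^\iota)^2\le CN^{2D}\|h\|^2 .
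$$

This proves the upper bound. In the instance of Lemma 5, $\|M^L\xi\|>\frac12\|\xi\|$ whenever $L\le cN^{2D}$. This proves the lower bound. ∎

The restriction $|\mathcal A|\ge2$ is needed, since the metaprogram consisting of one call to a black box with empty scope has $\tau\le N$.

### 5.3 Single Starting Traces

On an uncountable space, a point mass need not have a density. Convergence from single traces, stated for mixtures in [7, §4.5], does not then follow from connectivity in the sense of Definition 2.

For example, take the uniform measure on $\mathbb R/\mathbb Z$ and an irrational $\alpha$. Let two black boxes resample exactly within the classes $\{x,-x\}$ and $\{x,\alpha-x\}$. The instance is connected because rotation by $\alpha$ is ergodic. Yet the chain started at $x$ stays in a fixed countable set. Singularity of this kind is the only further obstruction.

**Proposition 1.** *Let $D<\infty$ and let the instance be connected. Then $\|K^n(t,\cdot)-\pi\|_{TV}\to0$ for almost every $t$ if and only if, for some $n$, the measure $K^n(t,\cdot)$ has a nonzero absolutely continuous part for a set of $t$ of positive probability.*

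The proof is in Appendix A.3.

## 6 Related Work

**Programmable Inference:** The closest work is [7], from which we take the black-box contract, the reversible strategies, and the treatment of nested subproblems. Venture [11] provides mixtures and cycles of kernels. Atkinson, Yang, and Carbin [1] give a type system for composing inference procedures, in which reachability conditions are assumed rather than checked.

**Asymptotic Convergence:** Tierney [14] discusses mixtures and cycles of MCMC kernels. For exact Gibbs samplers, Definition 2 is the trivial intersection condition studied by Berti, Pratelli, and Rigo [2]. The last step in our proof of Theorem 1, from small increments to convergence, is the classical argument used by Halperin [6] for products of projections. Proposition 1 uses a standard singular-mass argument; Forré [4] gives a recent account of such criteria. An algebraic condition on the support of a random product also appears in the Kawada–Itô theorem for compact groups [8].

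**Rates for Hybrid Samplers:** Qin, Ju, and Wang [12] compare the spectral gaps of hybrid and exact random-scan Gibbs samplers. Kwon, Jones, and Qin [9] extend the comparison to deterministic scans. Both assume detailed balance for the component kernels. In that case $\|M_a^N-P_a\|=\|M_a-P_a\|^N$, so an $N$-mixing black box contracts at every call and the obstruction in Lemma 4 cannot occur. Their bounds track the number of components, which our constants do not.

Gao, Roberts, and Wang [5] obtain weak Poincaré inequalities for two-component deterministic scans. Łatuszyński and Rudolf [10] use multi-step convergence of inner kernels to study hybrid slice sampling. These works analyze particular schedules. We know of no earlier classification of schedules under the black-box contract, or of their worst-case rates.

**Folding:** Folding is due to Stallings [13]. The graph $\Gamma_0$ represents the subgroup of the free group on $\mathcal A$ generated by the words that the metaprogram can execute. Collapsing an $a$-cycle adjoins a root of a conjugate of a power of $a$. This is a restricted form of closure under roots, which is studied for general words by Birget, Margolis, Meakin, and Weil [3]. Our proofs use only the graphs.

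## 7 Conclusion

When only the convergence of each black box is known, folding depth decides whether a metaprogram is guaranteed to converge. It also gives the exact exponent of the worst-case slowdown. Both facts can be read from the text of the metaprogram, before any model or black box is chosen. A metaprogram of infinite depth may still converge for particular black boxes, but proving this requires information beyond their contract.

## A Appendix

### A.1 Densities

*Proof of Lemma 1.* Put

$$\beta_N=2\max_a\Big(\int\|K_a^N(t,\cdot)-\Pi_a(t,\cdot)\|_{TV}\,\pi(dt)\Big)^{1/2}.$$

This tends to zero by dominated convergence. The measure $(g\pi)\Pi_a$ has density $P_ag$. So $M_a^Ng-P_ag$ has $L^1$ norm at most $\frac12\beta_N^2\|g\|_\infty$ and $L^\infty$ norm at most $2\|g\|_\infty$. The $L^2$ bound follows.

Bounded functions are dense, so $M_a^N\to P_a$ strongly on $L^2$. Taking limits in $M_aM_a^N=M_a^NM_a=M_a^{N+1}$ gives the identities. ∎

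*Proof of Lemma 2.* Splitting paths at their last edge gives, for $q\ne\iota$,

$$
\nu_qh^q=\sum_{e:\,e^+=q}\nu_eM_eh^{e^-},\qquad \nu_q=\sum_{e:\,e^+=q}\nu_e .
$$

Also $\nu_q=\sum_{e:\,e^-=q}\nu_e$ for $q\ne\omega$, and $\nu_\iota=\nu_\omega=1$. The left side of (1) is therefore

$$\sum_{q\ne\iota}\nu_q\langle h^q,g_q\rangle-\sum_{q\ne\omega}\nu_q\langle h^q,g_q\rangle,$$

which equals the right side.

Put $E_e=\|h^{e^-}\|^2-2\langle M_eh^{e^-},h^{e^+}\rangle+\|h^{e^+}\|^2$. Since $M_e$ and $M_e^*$ are contractions, $E_e$ bounds both terms on the left of (2). In particular $E_e\ge0$. The identities above give

$$
\sum_e\nu_eE_e=\sum_{q\ne\omega}\nu_q\|h^q\|^2-\sum_{q\ne\iota}\nu_q\|h^q\|^2=\|h\|^2-\|Mh\|^2,
$$

which proves (2). ∎

### A.2 Defects

*Proof of Lemma 3.* We follow the operations in Definition 3.

**Initial identifications.** Apply (2) to $M^nh$ and sum over $0\le n<L$. The right side telescopes, so

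$$
|M_eH^{e^-}-H^{e^+}|\le\nu_e^{-1/2}\|h\|,\qquad |M_e^*H^{e^+}-H^{e^-}|\le\nu_e^{-1/2}\|h\|.
$$

The sequences $\theta H^\iota$ and $H^\omega$ differ only at $n=-1$ and $n=L-1$. Thus $d(H^\iota,H^\omega)\le2\|h\|$. By the triangle inequality, identifying $\iota$ with $\omega$ and contracting the silent edges gives a graph of defect at most $C\|h\|$.

**Folds.** Suppose a graph has defect $\delta$. If two $a$-edges share a tail, choose $q$ in that tail. The sequence of any control flow vertex in either head is within $\delta$ of $M_aH^q$. So any two of these sequences are within $2\delta$ of each other. If the edges share a head, the same argument applies with $M_a^*$.

Identifying the two vertices therefore increases each bound in Definition 5 by at most $4\delta$. The number of vertex identifications is bounded by the size of the control flow graph. Hence folding multiplies the defect by at most $C$. In particular $\delta_0\le C\|h\|$.

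**Marks.** Let the vertex of $q$ lie on an $a$-cycle of length $k$ in $\Gamma_r$, and put $G=H^q$. Following the cycle gives $d(M_a^kG,G)\le k\delta_r$. Repeating it $N$ times gives $d(M_a^{kN}G,G)\le kN\delta_r$. The contraction $M_a$ commutes with $P_a$, so

$$
\rho_a(G)\le kN\delta_r+\rho_a(M_a^{kN}G)\le kN\delta_r+|(M_a^N-P_a)G|. \tag{6}
$$

For bounded $h$, Lemma 1 bounds the last term by $\beta_N\sqrt L\,\|h\|_\infty$.

In an $N$-mixing instance, the last term is at most $\frac12\rho_a(G)$, because $M_a^N-P_a=(M_a^N-P_a)(I-P_a)$. Then (6) gives $\rho_a(G)\le2kN\delta_r$.

If $a$ covers $b$, then $\rho_b(G)\le\rho_a(G)$. Both $M_b$ and $M_b^*$ fix the range of $P_b$, so $|M_bG-G|$ and $|M_b^*G-G|$ are at most $2\rho_b(G)$. These estimates control every new mark and loop. Folding costs another factor $C$, which proves (3) and (4). ∎

### A.3 Convergence

*Proof of Theorem 1.* First let $h$ be bounded. We claim that $\delta_r=o(\sqrt L)$ as $L\to\infty$, for each $r$. This holds for $r=0$. If it holds for $r$, then (3) gives

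$$\limsup_{L\to\infty}\delta_{r+1}/\sqrt L\le C\beta_N\|h\|_\infty$$

for every $N$. Letting $N\to\infty$ proves it for $r+1$. Taking $r=D$, we obtain

$$
\frac1L\sum_{n<L}\sum_a\|(I-P_a)M^nh\|^2\longrightarrow0. \tag{7}
$$

For any $g$, telescoping along a control flow path and averaging over paths gives

$$\|Mg-g\|\le\sum_e\nu_e\|M_eg-g\|\le C\sum_a\|(I-P_a)g\|.$$

The sequence $\|M^{n+1}h-M^nh\|$ is nonincreasing, so (7) forces it to tend to zero. Bounded functions are dense, so $M^n\to0$ strongly on the closure of the range of $I-M$.

For a contraction on a Hilbert space, the orthogonal complement of that range is the space of fixed vectors. Thus $M^n$ converges strongly to the orthogonal projection $Q$ onto the fixed vectors of $M$.

By (7), $P_aQh=Qh$ for every $a$ and every bounded $h$. Hence the range of $Q$ lies in $L^2(\mathcal J)$. Conversely, Lemma 1 shows that $M$ fixes $L^2(\mathcal J)$. So $Q=\mathbb E_\pi[\,\cdot\mid\mathcal J]$. Convergence in $L^1$ follows because $L^2$ is dense in $L^1$ and both $M$ and $Q$ are $L^1$ contractions. ∎

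*Proof of Proposition 1.* Necessity is immediate. For sufficiency, let $R_n(t,\cdot)$ be the singular part of $K^n(t,\cdot)$, and let $s_n(t)$ be its mass. These are measurable because $\Sigma$ is countably generated. Absolute continuity is preserved by $K$ and by taking mixtures, so $s_{n+m}\le R_ns_m$. Hence $s_n$ decreases to a function $s$ with

$$s\le R_ns\le K^ns.$$

By Theorem 1 and duality, $K^ns\to\int s\,d\pi$ weakly. Therefore $s\le\int s\,d\pi$ almost everywhere, and $s$ equals a constant $\kappa$ almost everywhere.

By stationarity, $K^n(t,\cdot)$ gives no mass to $\{s\ne\kappa\}$ for almost every $t$. Thus $\kappa\le\kappa s_n(t)$ almost everywhere, and so $\kappa\le\kappa^2$. The hypothesis gives $\kappa<1$, so $\kappa=0$.

Applying Theorem 2 to the normalized absolutely continuous part of $K^n(t,\cdot)$ gives

$$\limsup_{m\to\infty}\|K^m(t,\cdot)-\pi\|_{TV}\le s_n(t).$$

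The right side tends to zero for almost every $t$. ∎

### A.4 Infinite Depth

*Proof of Lemma 4.* Let $\Gamma$ be the graph at which the sequence $(\Gamma_r)$ stabilizes. Let $V$ be its vertex set and $o$ the vertex containing $\iota$ and $\omega$. Let $B_a$ be the set of vertices not marked $a$.

Every vertex outside $B_a$ has an $a$-loop. By stability, no vertex of $B_a$ lies on an $a$-cycle. Since $\Gamma$ is folded, the $a$-edges divide $B_a$ into disjoint directed paths, possibly single vertices.

Take independent fair coins $(z_v)_{v\in V}$, and let $\mathcal G_a$ be generated by the coins outside $B_a$. If $a$ covers $b$, then $B_b\subseteq B_a$. No vertex has all marks, so $\bigcup_aB_a=V$. It follows that condition 1 of Definition 1 holds and that the instance is connected. To realize these subproblems by strategies, let each strategy select the union of the sets $B_b$ over all letters $b$ that it encloses.

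The kernel $K_a$ updates the coins simultaneously. It sets $z'_{v'}=z_v$ for every $a$-edge $v\to v'$, and draws a fresh coin at every vertex with no incoming $a$-edge. It preserves the uniform distribution and fixes the coins outside $B_a$. After $|V|$ calls, all coins in $B_a$ have been replaced by independent fresh ones. So $K_a^{|V|}=\Pi_a$, and condition 2 holds.

An execution of the metaprogram follows a closed walk in $\Gamma$ from $o$ to $o$. Each call moves the initial value of $z_o$ along the next edge of this walk. At the end, that value is back at $o$. ∎

**Remark.** If no letter covers another, the subproblems can even be disjoint. Use coins $x_{a,v}$ for $v\in B_a$, and put $z_v=\sum_{a:\,v\in B_a}x_{a,v}\bmod2$. Let $K_a$ change only the coins $x_{a,\cdot}$, in the unique way that produces the update of $z$ above.

### A.5 Sharpness of the Rate

We first construct contractions that imitate a cycle for a few steps but vanish after a controlled number of steps.

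**Lemma 6.** *Fix $\ell\ge1$. For $1\le k\le\ell$ and $0<\eta\le1$, there are a Euclidean space $R$, a contraction $S$ on $R$, and vectors $\phi,y\in R$ with the following properties.*

1. *$S^n=0$ for $n\ge C_\ell/\eta$, where $C_\ell$ depends only on $\ell$.*
2. *For $0\le i,j\le\ell$, we have $\langle S^iy,S^jy\rangle=\mathbf 1[i\equiv j \bmod k]+\eta^2\,\mathbf 1[i=j]$.*
3. *The vectors $\phi,\dots,S^{k-1}\phi$ are orthonormal. The vector $S^k\phi$ has norm one and equals $(1-\varepsilon)\phi+w$, where $w$ is orthogonal to these vectors, $0\le\varepsilon\le\eta^2$, and $\|w\|\le\eta$.*

*Proof.* At first let $S$ be the right shift on $\ell^2(\mathbb Z)$. Put $m=\lceil2\ell^2/\eta\rceil$. Let $\phi$ be the unit vector supported on $k\mathbb Z$ with $\phi(ki)$ proportional to $\max\{0,m-|i-m|\}$.

Before normalization, $\|\phi\|^2\ge2m^3/3$ and $\|S^k\phi-\phi\|^2=2m$. After normalization, therefore, $\|S^k\phi-\phi\|\le2/m$. For each multiple $j$ of $k$ in $[1,\ell]$, put

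$$\varepsilon_j=1-\langle S^j\phi,\phi\rangle=\tfrac12\|S^j\phi-\phi\|^2\le2\ell^2/m^2 .$$

Then $2\sum_j\varepsilon_j\le\eta^2$. In a direct sum of copies of $\ell^2(\mathbb Z)$, with $S$ acting on each copy, define

$$
y=\phi\ \oplus\ \bigoplus_j\sqrt{\varepsilon_j}\,\mathbf 1_{\{0,j\}}\ \oplus\ \Big(\eta^2-2\sum_j\varepsilon_j\Big)^{1/2}\mathbf 1_{\{0\}} .
$$

Its squared norm is $1+\eta^2$. For $1\le j\le\ell$, the inner product $\langle S^jy,y\rangle$ is $1$ if $k$ divides $j$ and $0$ otherwise. This gives property 2.

Property 3 holds with $\varepsilon=\varepsilon_k$. Indeed, shifts in different residue classes have disjoint supports, and $\|w\|^2=1-(1-\varepsilon_k)^2\le\eta^2$.

Finally, restrict every copy to the positions $0,\dots,2km+\ell$, and let $S$ discard the last entry. This changes none of the vectors used above and gives property 1. ∎

*Proof of Lemma 5.* Let $V_r$ be the vertex set of $\Gamma_r$, and write $[v]_r$ for the image of a vertex $v$ in $V_r$. Regard $V_0,\dots,V_{D-1}$ as disjoint, and call $r$ the *level* of a vertex in $V_r$. Take orthonormal vectors $f_v$ indexed by their union.

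Put $\ell=|V_0|^2$ and $\eta=C_1/N$, where $C_1=\max\{C_\ell,|V_0|\}$ and $N\ge C_1$. For $v\in V_0$, define

$$
\xi_v=\sum_{r=0}^{D-1}\eta^{\,D-1-r}f_{[v]_r}.
$$

All these vectors have the same norm, which lies in $[1,\sqrt D]$.

**Step 1: A contraction for each letter.** Fix a letter $a$. At each level, the $a$-edges divide the vertices into loops at vertices marked $a$, cycles of vertices not marked $a$, and directed paths. Call the cycles of the second kind *open*. We define a contraction $A_a$ as an orthogonal direct sum of the following pieces.

*(i) Marked vertices.* If $v$ is marked $a$, set $A_af_v=f_v$.

*(ii) Open cycles at a level $r\ge1$.* Let the cycle be $c_0\to\dots\to c_{k-1}\to c_0$, and let $U\subseteq V_{r-1}$ be its preimage. No vertex of $U$ lies on an $a$-cycle, since its image would then be marked. Because $\Gamma_r$ is folded, $U$ is a union of maximal $a$-paths.

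Lay these paths along the integers, skipping fewer than $k$ positions before each. This gives an injection $i:U\to\{0,\dots,\ell\}$ that increases by one along $a$-edges and satisfies $[u]_r=c_{i(u)\bmod k}$. By Lemma 6, the vectors

$$y_u=f_{[u]_r}+\eta f_u\qquad(u\in U)$$

have the same inner products as the vectors $S^{i(u)}y$.

Enlarge $R$ if necessary, extending $S$ by zero. We can then embed the span of all the $f_{c_j}$ and $f_u$ isometrically in $R$ so that $y_u=S^{i(u)}y$. Add an orthonormal basis of the orthogonal complement as new *auxiliary* coordinates, and let $A_a=S$ on this copy of $R$. Then $A_ay_u=y_{u'}$ for every $a$-edge $u\to u'$ in $U$.

*(iii) Open cycles at level $0$.* The graph $\Gamma_0$ is connected and folded, and has at least two labels. So some vertex of the cycle is an endpoint of an edge labelled $b\ne a$. Number the cycle $c_0,\dots,c_{k-1}$ so that $c_0$ is such a vertex. Call $c_{k-1}\to c_0$ its *closing edge*.

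Identify $f_{c_j}$ with $S^j\phi$ in a new copy of $R$. Add auxiliary coordinates for the orthogonal complement, and let $A_a=S$ on this copy. The vector $w$ of Lemma 6 lies in the span of these auxiliary coordinates.

*(iv) Remaining vertices.* These form whole $a$-paths. Set $A_af_v=f_{v'}$ for each edge $v\to v'$, and $A_af_v=0$ at the end of each path.

*(v) Other auxiliary coordinates.* Let $A_a$ be zero on the auxiliary coordinates introduced for letters other than $a$.

The pieces use disjoint sets of coordinates. By the choice of $\eta$, the operator $A_a^N$ is the orthogonal projection onto the coordinates marked $a$.

Now let $v\to v'$ be an $a$-edge of $\Gamma_0$. It gives an $a$-edge at every level. In a piece of type (ii), the component of $\xi_v$ is either zero or $\eta^{D-1-r}y_{[v]_{r-1}}$. Applying $A_a$ piece by piece, we obtain

$$
A_a\xi_v-\xi_{v'}=
\begin{cases}
\eta^{D-1}(w-\varepsilon f_{v'})&\text{on a closing edge},\\
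0&\text{otherwise}.
\end{cases} \tag{8}
$$

In both cases $\|A_a\xi_v\|=\|\xi_v\|$. Since $A_a$ is a contraction, this implies

$$A_a^{\mathsf T}A_a\xi_v=\xi_v. \tag{9}$$

**Step 2: The instance.** Let $X$ be a standard normal vector on all the coordinates. Let $\mathcal G_a$ be generated by the coordinates marked $a$, and let $K_a$ be the update

$$X'=A_aX+(I-A_aA_a^{\mathsf T})^{1/2}W,$$

where $W$ is an independent standard normal vector. This preserves the law of $X$, and $K_a^N=\Pi_a$. This proves property 1 of the lemma.

Marks are closed under covering, and no vertex at a level below $D$ has all marks. So condition 1 of Definition 1 holds, and strategies can be assigned as in Appendix A.4. The projections $P_a$ commute, and their product is the projection onto constants. Property 2 follows from $I-\prod_aP_a\le\sum_a(I-P_a)$.

Identify a vector $x$ with the function $\langle x,X\rangle$. This is an isometry into the mean-zero functions. On these functions, $M_a$ acts as $A_a$ and $M_a^*$ acts as $A_a^{\mathsf T}$.

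**Step 3: Slow decay.** Let $o\in V_0$ contain $\iota$ and $\omega$, and put $\xi=\xi_o$. Form the sequences $H^q$ of Section 4.2 with $h=\xi$. The instance is $N$-mixing, so Lemma 3 gives $\delta_0\le C$ and $\delta_1\le CN$, uniformly in $L$.

Apply (1) to $M^n\xi$, taking $g_q=\xi_v$ for the vertex $v\in V_0$ that contains $q$. Use (9) and sum over $0\le n<L$. This gives

$$
\langle M^L\xi,\xi\rangle-\|\xi\|^2=\sum_e\nu_e\sum_{n<L}\big\langle M_eH_n^{e^-},\,g_{e^+}-M_eg_{e^-}\big\rangle. \tag{10}
$$

By (8), only edges $e$ that map to closing edges contribute. Fix one, with label $a$ and head $v'\in V_0$. Put $G=M_aH^{e^-}$, so that $d(G,H^{e^+})\le\delta_0$. We bound the components of $G$ along $f_{v'}$ and along $w$.

The image of $v'$ in $\Gamma_1$ is marked $a$. Hence $\rho_a(G)\le\delta_0+\delta_1\le CN$. Coordinates at level $0$ have no marks, so $P_af_{v'}=0$ and

$$\Big(\sum_n\langle G_n,f_{v'}\rangle^2\Big)^{1/2}\le CN.$$

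The vertex $v'$ is an endpoint of a $b$-edge of $\Gamma_0$ with $b\ne a$. By Definition 5, $G$ is within $d$-distance $2\delta_0$ of a sequence of the form $M_bH^q$ or $M_b^*H^q$. Every term of that sequence is orthogonal to $w$, because $A_bw=A_b^{\mathsf T}w=0$ by (v). Hence

$$\Big(\sum_n\langle G_n,w\rangle^2\Big)^{1/2}\le2\delta_0\|w\|\le C\eta .$$

By the Cauchy–Schwarz inequality and $\varepsilon\le\eta^2$, the right side of (10) has absolute value at most

$$C\sqrt L\,\eta^{D-1}(\eta^2N+\eta)\le C\sqrt L\,N^{-D}.$$

Since $\|\xi\|\ge1$, this proves property 3. ∎
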